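# Alternation Depth and Tight Lower Bounds for Computing the Causally-Invariant Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be estimated to obtain the invariant predictor $f_S=\mathbb E[Y\mid x_S,do(x_M)]$ in a known causal DAG without hidden variables. Zheng et al. showed that $f_S$ is an ordinary regression under a graphical criterion, and otherwise estimated it by permuting and regenerating data. Their criterion is the case $a=0$ of a hierarchy, where the *alternation depth* $a$ counts how often a directed path can pass from a mutable child of $Y$ to a stable one. Under overlap, $2a+1$ conditional distributions of $Y$ determine $f_S$, with no regeneration.

We prove two tight lower bounds for every DAG. First, a deterministic learner that sees only $2a$ regressions of a binary $Y$ on subsets of the covariates can be held to nearly the risk of guessing, on a model where $f_S$ is nearly perfect. Second, suppose the state spaces are finite and $Y$ has $L$ values. Any analytic, nonsingular system of estimating equations that computes $f_S(x)$ whenever overlap holds at $x$ has total order at least $aL+1$, where the order of an equation is the number of observations it combines. This bound is attained with any number of equations from $1$ to $aL+1$.

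## 1 Introduction

A predictor can fail in a new domain because some of the mechanisms that generate its inputs have changed. One remedy is to regress the response $Y$ on an invariant subset of the covariates [5][6]. Another is to keep all stable covariates $X_S$ and intervene on the mutable ones $X_M$. This gives the graph surgery predictor $f_S=\mathbb E[Y\mid x_S,do(x_M)]$ [3][4], which can use information that every invariant subset discards.

Zheng et al. [1], in work later published as [2], determined when the two remedies agree. The intervention distribution degenerates to a conditional distribution exactly when no stable child of $Y$ descends from a mutable child. In the remaining cases they permute the mutable variables across samples and regenerate their descendants from fitted mechanisms. They also identify the smallest set of variables that this scheme must regenerate [1, Prop. C.1]. Recent work gives further conditions under which a single invariant regression is worst-case optimal [7]. These results leave open how costly $f_S$ is once degeneration fails, and whether a different scheme could be much cheaper.

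**Example 1.** Let $Y\to X_m$, where $X_m$ is mutable, and let $n$ stable variables $X_s=(X_1,\dots,X_n)$ be children of both $Y$ and $X_m$. The minimum regeneration set of [1] contains all $n$ of them. Yet

$$p(y\mid x_s,do(x_m))\ \propto\ p(y)\,\frac{p^e(y\mid x_m,x_s)}{p^e(y\mid x_m)}$$

in any domain $e$ with overlap. Three conditional distributions of $Y$ therefore suffice, whatever $n$ is.

We determine the exact cost for every DAG, in two models of estimation. Both answers depend on the graph only through its alternation depth $a$.

- **Regressions on subsets.** Under overlap, $2a+1$ conditionals suffice (Thm. 3.2). With $2a$ of them and no other information, a deterministic learner cannot beat guessing in the worst case, even if it chooses them adaptively (Thm. 3.3).
- **Estimating equations.** On finite state spaces, allow any fitted quantities and any way of combining observations, subject to analyticity and nonsingularity. The least total order that serves all distributions with overlap at the test point is $aL+1$, where $L$ is the number of labels (Thm. 3.5).

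The upper bounds are elementary. They combine the telescoping of causal factors used in identification theory [8] with a layering analogous to Hausdorff's difference hierarchy. Our main contributions are the lower bounds.

The second model comes from property elicitation [9][10]. Casalaina-Martin et al. [11] introduced the trade-off between the numbers of parameters and observations, and used algebraic geometry to prove lower bounds for a single parameter. Our bound treats any number of parameters and observations together. Its proof adapts an idea from the study of subvarieties of hypersurfaces, namely pulling back a top-degree form to a covering family [12].

## 2 Problem Setup & Basic Assumptions

**Notations.** The DAG $G$ has a real response $Y$ and covariates $X=X_S\cup X_M$. We call a child of $Y$ a *stable child* if it lies in $X_S$, and a *mutable child* if it lies in $X_M$. The symbol $\propto$ hides factors that do not depend on $y$. The graph and the set $M$ are given to the learner.

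**Assumption 2.1 (Causal Model).** The domains $e\in\mathcal E$ are all the distributions

$$p^e(x,y)=p(y\mid pa(y))\prod_{i\in S}p(x_i\mid pa(x_i))\prod_{i\in M}p^e(x_i\mid pa(x_i)),$$

where the factors indexed by $M$ are arbitrary and the others are fixed.

Densities of covariates are taken with respect to base measures that do not depend on $y$. We allow a covariate to copy another covariate that is its parent, in which case its factor is $1$.

The risk of a predictor $f$ in domain $e$ is $\mathbb E_{P^e}(Y-f(X))^2$. A predictor is *min-max optimal* if it minimizes the supremum of this risk over $\mathcal E$. The predictor $f_S(x)$ is the mean of

$$p(y\mid x_S,do(x_M))\ \propto\ p(y\mid pa(y))\prod_{X_i\text{ a stable child}}p(x_i\mid pa(x_i)).\tag{1}$$

**Assumption 2.2 (Overlap at $x$).** The training domain satisfies $p^e(x,y)>0$ for every value $y$ of the response.

## 3 Methodology

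Sec. 3.1 defines the alternation depth and writes $f_S$ in terms of ordinary conditionals. Sec. 3.2 shows that fewer conditionals cannot suffice. Sec. 3.3 treats schemes that may also permute data and fit mechanisms.

### 3.1 Alternation Depth and Degeneration to Conditionals

**Definition 3.1 (Alternation Depth).** An *alternating chain* is a sequence $V_1,\dots,V_n$ of children of $Y$, each a proper ancestor of the next, with $V_t$ mutable for odd $t$ and stable for even $t$. The *alternation depth* $a$ is the largest integer for which there is such a chain of length $2a$.

The *level* $\ell(V)$ of a vertex is the largest length of an alternating chain that ends at $V$ or at an ancestor of $V$. It is $0$ if there is no such chain. Put $A_t:=\{X_i:\ell(X_i)\le t\}$.

**Theorem 3.2 (Degeneration to $2a+1$ Conditionals).** Under Assumptions 2.1 and 2.2,

$$p(y\mid x_S,do(x_M))\ \propto\ p^e(y\mid x_{A_0})\prod_{j=1}^{a}\frac{p^e(y\mid x_{A_{2j}})}{p^e(y\mid x_{A_{2j-1}})}.\tag{2}$$

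The graphical criterion of [1, Thm. 3.3] says precisely that $a=0$, and then (2) is a single conditional. For $Y\in\{0,1\}$, the logit of $f_S$ is the alternating sum of the logits of $2a+1$ regressions on the unmodified training distribution.

### 3.2 Lower Bound for Regressions on Subsets

A *regression learner* for $Y\in\{0,1\}$ works by queries. It names a set $A\subseteq X$ and receives the entire function $x_A\mapsto P^e(Y=1\mid x_A)$ of the training domain, without error. It may choose each query in light of the earlier answers. It has no other access to the data, and it may output any measurable predictor. The constant prediction $1/2$ always has risk $1/4$.

**Theorem 3.3 ($2a$ Regressions Do Not Beat Guessing).** Let $G$ have depth $a\ge1$ and let $\varepsilon>0$. For every deterministic regression learner that makes at most $2a$ queries, there are a model on $G$ with real covariates, a training domain with overlap almost everywhere, and a test domain with the same null sets, such that:

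1. The learner's output has risk at least $1/4-\varepsilon$ in the test domain.
2. The predictor $f_S$ has risk at most $\varepsilon$ in every domain, and it is min-max optimal among all predictors.

For a randomized learner with at most $q\le2a$ queries, the same holds with expected risk at least $\left(1-\frac q{2a+1}\right)(1/4-\varepsilon)$ in item 1.

Since the two domains have the same null sets, Thm. 3.2 recovers $f_S$ almost surely in the test domain. One more regression thus lowers the risk from nearly $1/4$ to nearly $0$.

*Proof Sketch:* We run a Gaussian random walk along an alternating chain, with a drift that depends on $Y$ and an unknown offset at each step. Each regression reveals just one of the $2a+1$ partial sums of the offsets. We place almost all of the stable signal next to a partial sum that the learner has missed.

### 3.3 Lower Bound for Permutation and Regeneration

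The scheme of [1] uses two operations that a regression learner lacks. It fits mechanisms, and it combines different observations by permutation. The following model allows both.

Let every variable have finitely many states, and at least two. Let $Y$ take $L$ distinct real values, which we call labels. Fix a test point $x$. Write $\mathcal P_x$ for the set of distributions that are Markov to $G$ and have overlap at $x$.

**Definition 3.4 (Estimating System).** An *estimating system* with orders $m_1,\dots,m_r$ consists of a link function $\psi(u)$ and equations in $u\in\mathbb R^r$,

$$g_i(u,P):=\mathbb E\,k_i(u;O_1,\dots,O_{m_i})=0,\qquad i=1,\dots,r.$$

Here the $O_j$ are independent observations of $(X,Y)$ from $P$. The kernels $k_i$ and the link are real-analytic in $u$ on an open set, and they may depend on $x$. The *total order* is $\sum_i m_i$.

The system *computes $f_S(x)$ near $P^*$* if two conditions hold:

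- There is a root $u^*$ at $P^*$ with $\det\partial_ug(u^*,P^*)\ne0$.
- The resulting local solution $u(P)$ satisfies $\psi(u(P))=f_S(x)$ for all $P$ near $P^*$ that are strictly positive, Markov and faithful to $G$.

Fitting one entry of a mechanism is an equation of order one, and so is fitting a weighted mean. A score equation on once-permuted data pairs two observations and has order two. Each kernel may depend on all of $u$, so procedures with several stages are included.

**Theorem 3.5 (The Total Order Is $aL+1$).** Let $G$ be any DAG, with depth $a$.

1. For each $r\in\{1,\dots,aL+1\}$, some system with $r$ equations and total order $aL+1$ computes $f_S(x)$ near every $P^*\in\mathcal P_x$. If $L=2$, the orders can be any positive integers with sum $2a+1$.
2. There is a $P^*\in\mathcal P_x$ such that every system that computes $f_S(x)$ near $P^*$ satisfies
$$m_1+\dots+m_r\ \ge\ aL+1.$$
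3. If $G$ is complete, the bound in item 2 holds at every strictly positive $P^*$.

At one end of item 1, we fit $aL$ likelihoods and a weighted mean, using one observation at a time. At the other end, we fit no auxiliary quantity and combine $aL+1$ observations at a time. Item 2 shows that no mixture of the two techniques lowers the total.

*Proof Sketch:* On a linear family of distributions with coordinates $z$, the value $f_S(x)$ is a rational function whose denominator $R$ has degree $aL+1$. The Jacobian $\Delta=\det\partial_ug$ has degree $\sum_im_i$ in $z$. On the normalized complex solution set of the equations, $\Delta$ vanishes to at least the order of the volume form $dz$, and $dz$ vanishes to at least the order of $R$. Hence $\Delta/R$ stays bounded as $z\to0$, which compares the two degrees.

**Corollary 3.6.** Suppose an analytic loss has $r$ parameters and takes $m$ observations. If for every $P\in\mathcal P_x$ it has a minimizer with nonsingular Hessian whose local continuation gives $f_S(x)$ through an analytic link, then $rm\ge aL+1$. For $L=2$, such a loss exists whenever $rm\ge2a+1$.

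In particular, when $a\ge1$, no such loss with one parameter exists on pairs of observations. Moreover, the bound grows with $L$. When $a\ge1$, no fixed total order can serve all finitely supported real responses, whereas order one suffices when $a=0$.

## 4 Conclusion and Discussion

The degeneration criterion of [1] is the first level of a strict hierarchy. Regeneration can be replaced by $2a+1$ conditional distributions of the response, and this number is optimal for every graph. For analytic, nonsingular estimating equations on finite state spaces, the worst-case total order is exactly $aL+1$.

**Limitations and Future Directions.** Our bounds count estimated quantities at the population level and are not sample-size bounds. Thm. 3.5 concerns $f_S$, and we have not determined the order of the predictors that use proper stable subsets.

The hard models of Thm. 3.3 need not be faithful, and they use exact copies where consecutive members of the chain are joined by a longer path. For an incomplete graph, the distribution $P^*$ in Thm. 3.5 has zeros away from $x$. The theorem therefore does not exclude cheaper systems that rely on additional overlap and become singular at $P^*$.

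## Appendix

## A Appendix for Sec. 3.1: Alternation Depth and Degeneration to Conditionals

### A.1 Properties of the Levels

**Lemma A.1.**

1. Each set $A_t\cup\{Y\}$ contains the parents of all its members.
2. Mutable children have odd levels. Stable children have even levels, at most $2a$.
3. Every alternating chain $V_1,\dots,V_{2a}$ has $\ell(V_t)=t$.

*Proof.* (1) Levels do not decrease along edges. The vertex $Y$ and its ancestors have level $0$, since no child of $Y$ is among them.

(2) Suppose a child $V$ had a level of the wrong parity. A longest chain counted by $\ell(V)$ would then be empty, with $V$ mutable, or would end at a child of the other type. In either case we could append $V$, which is a contradiction. An even level is at most $2a$ by the definition of $a$.

(3) We have $\ell(V_t)\ge t$, and the two numbers have the same parity. If $\ell(V_t)>t$, append $V_{t+1},\dots,V_{2a}$ to a chain attaining $\ell(V_t)$. The result has even length greater than $2a$, which is impossible. ∎

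### A.2 Proof for Thm. 3.2: Degeneration to $2a+1$ Conditionals

*Proof.* By Lemma A.1(1), the marginal density of $A_t\cup\{Y\}$ is the product of the mechanisms of its members. Only the mechanisms of $Y$ and of its children involve $y$. Hence

$$p^e(y\mid x_{A_t})\ \propto\ p(y\mid pa(y))\prod_{X_i\in \mathrm{Ch}(Y),\ \ell(X_i)\le t}p^e(x_i\mid pa(x_i)).$$

All these factors are positive by overlap. Raise this expression to the power $(-1)^t$ and multiply over $t=0,\dots,2a$. A factor of level $l\le2a$ receives the exponent $\sum_{t=l}^{2a}(-1)^t$, which is $1$ for even $l$ and $0$ for odd $l$. Factors of higher level do not appear. By Lemma A.1(2), the product is (1). ∎

## B Appendix for Sec. 3.2: Lower Bound for Regressions on Subsets

### B.1 The Hard Models

Fix an alternating chain $V_1,\dots,V_{2a}$ and a directed path $\gamma$ from $V_1$ to $V_{2a}$ through all its members. The parameters are $\theta_0,\dots,\theta_{2a}\in\mathbb R$ and $s_1,\dots,s_{2a}>0$. The training domain is as follows.

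- The response ignores its parents, and $\operatorname{logit}P(Y=1)=-\theta_0$.
- Covariates outside $\gamma$ are independent $N(0,1)$ variables.
- A vertex of $\gamma$ outside the chain copies its predecessor on $\gamma$.
- The vertex $V_t$ equals its predecessor on $\gamma$ (taken as $0$ for $t=1$) plus the increment
$$W_t=\theta_t+s_t\left(Y-\tfrac12\right)+\sqrt{s_t}\,\xi_t,$$
where the $\xi_t$ are independent $N(0,1)$ variables.

All these distributions have the same null sets and have overlap almost everywhere. The log-likelihood ratio of $W_t$ for $Y=1$ against $Y=0$ is $W_t-\theta_t$. It does not depend on $s_t$.

For $A\subseteq X$, let $h_A(x)$ be the value of the last vertex of $\gamma$ in $A$. Let $c(A)$ be the number of chain members up to and including that vertex. Set both to $0$ if $A$ misses $\gamma$. We claim that

$$\operatorname{logit}P(Y=1\mid x_A)=h_A(x)-(\theta_0+\dots+\theta_{c(A)}).\tag{3}$$

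Indeed, $X_A$ is a function of $W_1,\dots,W_{c(A)}$ and of the covariates outside $\gamma$. Given all of these, the logit is the right side of (3), because $h_A=W_1+\dots+W_{c(A)}$. That expression is itself a function of $X_A$, so (3) follows from the tower property.

### B.2 Proof for Thm. 3.3: $2a$ Regressions Do Not Beat Guessing

*Proof.* **The missed index.** Run the learner, answering each query $A$ with the function whose logit is $h_A$. Let $\hat f$ be its output. Some $c\in\{0,\dots,2a\}$ differs from $c(A)$ for every query that was made.

For $\vartheta\in\mathbb R$, put $\theta_c=\vartheta$, put $\theta_{c+1}=-\vartheta$ if $c<2a$, and set the other offsets to $0$. By (3), all the answers are correct for every $\vartheta$ and every choice of the $s_t$. The learner therefore outputs $\hat f$ on all these models.

Let $j$ be the even member of $\{c,c+1\}$, so that $j\le2a$. Using constants $s,T,\eta>0$, we choose the $s_t$ and a prior on $\vartheta$:

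- If $j\ge2$, put $s_j=s$, put all other $s_t=\eta$, and draw $\vartheta\sim N(0,T)$.
- If $j=0$, put all $s_t=\eta$, and draw $\vartheta$ uniformly from $\{-s,s\}$.

**The test domain.** Replace each odd increment by an independent $N(0,1)$ variable. This changes only mutable mechanisms, and it preserves the null sets.

**Item 2.** By (1),

$$\operatorname{logit}f_S=-\theta_0+\sum_{i=1}^a(W_{2i}-\theta_{2i}),$$

where $W_{2i}$ is $V_{2i}$ minus its predecessor. The joint law of $Y$ and the even increments is the same in every domain. So $f_S$ has the same risk in every domain. In the test domain it equals $\mathbb E[Y\mid X]$, and hence it is min-max optimal.

Its risk is at most the error probability of any classifier in the test domain. If $j\ge2$, thresholding $W_j$ at $\theta_j$ has error $\Phi(-\sqrt s/2)$, where $\Phi$ is the standard normal distribution function. If $j=0$, predicting the likelier label has error $1/(1+\exp(s))$. Choose $s$ so that both numbers are at most $\varepsilon$.

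**Item 1.** Average the test distribution over the prior on $\vartheta$. In this mixture, $Y$ is a fair bit. The covariates are a fixed function of the even increments and of noise independent of those increments and $Y$.

Given $Y=0$ or $Y=1$, the even increments are Gaussian with a common diagonal covariance. The squared Mahalanobis distance between the two laws is

$$\frac{s^2}{s+T}+(a-1)\eta\quad\text{if }j\ge2,\qquad\quad a\eta\quad\text{if }j=0.$$

Choose $T$ large and $\eta$ small. Then the laws $Q_0,Q_1$ of $X$ given the label are within total variation $4\varepsilon$. The average test risk of $\hat f$ is

$$\tfrac12\int\hat f^2\,dQ_0+\tfrac12\int(1-\hat f)^2\,dQ_1\ \ge\ \tfrac14\int\min(dQ_0,dQ_1)\ \ge\ \tfrac14-\varepsilon.$$

Some $\vartheta$ gives at least this risk.

**Randomized learners.** Under the answers $h_A$, some fixed $c$ is missed with probability at least $1-q/(2a+1)$. Use the prior belonging to this $c$. The last display applies to every random seed that misses $c$. Averaging over seeds and then choosing $\vartheta$ proves the claim. ∎

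**Remark B.1.** The bound also holds with several training domains. Create them by adding known constants to the equations of the mutable variables. Their regressions differ from (3) by known shifts, so the proof is unchanged if each query returns all of them.

## C Appendix for Sec. 3.3: Lower Bound for Permutation and Regeneration

Let $z=(z_{t,y})$ have $N=(2a+1)L$ coordinates, indexed by $t\in\{0,\dots,2a\}$ and the labels $y$. Define

$$w_y=z_{0,y}\prod_{j=1}^a\frac{z_{2j,y}}{z_{2j-1,y}},\qquad F(z)=\frac{\sum_yy\,w_y}{\sum_yw_y},\qquad R(z)=\Big(\prod_{y}\prod_{t\text{ odd}}z_{t,y}\Big)\sum_yw_y.$$

The function $R$ is a homogeneous polynomial of degree $aL+1$.

### C.1 Proof for Thm. 3.5: Upper Bound

*Proof.* For $P\in\mathcal P_x$, put $z_{t,y}=P(Y=y,X_{A_t}=x_{A_t})>0$. Thm. 3.2 gives $f_S(x)=F(z)$. Each $z_{t,y}$ is the mean of an indicator. Hence every homogeneous polynomial of degree $m$ in $z$ is the mean of a kernel of order $m$.

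Choose $r-1$ of the $aL$ pairs $(j,y)$. For each chosen pair, use the order-one equation

$$z_{2j,y}-u_{j,y}\,z_{2j-1,y}=0.$$

For the last equation, start from $\sum_y(y-u_0)w_y=0$. Replace the chosen ratios by the $u_{j,y}$ and multiply by the other $aL-r+1$ denominators. The result has order $aL-r+2$, so the total order is $aL+1$. The Jacobian is triangular with nonzero diagonal, and the link is $\psi(u)=u_0$.

Now let $L=2$, with labels $y_0,y_1$. The odds $w_{y_1}/w_{y_0}$ are a product of $2a+1$ ratios of two coordinates of $z$. Split these ratios into groups of sizes $m_1,\dots,m_r$. Write the product over group $i$ as $\alpha_i/\beta_i$, where $\alpha_i,\beta_i$ are monomials of degree $m_i$. Use the equations $\alpha_i-u_i\beta_i=0$ and the link

$$\psi(u)=\frac{y_0+y_1\prod_iu_i}{1+\prod_iu_i}.\qquad∎$$

### C.2 Proof for Thm. 3.5: Lower Bounds

We reduce both lower bounds to the following statement, which is proved in Sec. C.4.

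**Proposition C.1 (Degree Bound).** For $i=1,\dots,r$, let $g_i(u,z)$ be a homogeneous polynomial of degree $m_i$ in $z$, with coefficients analytic near $u^*\in\mathbb R^r$. Put $\Delta=\det\partial_ug$. Suppose that $g(u^*,z^*)=0$ and $\Delta(u^*,z^*)\ne0$ at some $z^*\in\mathbb R_{>0}^N$. If the local solution $u(z)$ satisfies $\psi(u(z))=F(z)$ near $z^*$ for an analytic $\psi$, then $\sum_im_i\ge aL+1$.

*Proof of items 2 and 3.* Suppose we have measures $\nu_z$, linear in $z$, with these properties for $z$ near some $z^*\in\mathbb R^N_{>0}$:

- The normalized measure $P_z$ belongs to $\mathcal P_x$, and $P_{z^*}=P^*$.
- Under $P_z$ we have $f_S(x)=F(z)$.

Take a system that computes $f_S(x)$ near $P^*$. Integrating $k_i$ against $\nu_z^{\otimes m_i}$ gives a homogeneous polynomial $g_i(u,z)$ of degree $m_i$. It is a positive multiple of $g_i(u,P_z)$, with a multiplier independent of $u$. So the roots are unchanged and the Jacobian remains nonsingular.

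In a discrete DAG model, the unfaithful parameters have Lebesgue measure zero [13]. Every $P_z$ is therefore a limit of strictly positive, faithful Markov distributions. Both $u(P)$ and $f_S(x)$ are continuous near $P^*$, so $\psi(u(P_z))=F(z)$ for $z$ near $z^*$. Prop. C.1 now gives the bound.

It remains to construct $\nu_z$. We use the convention $z_{2a+1,y}=0$.

**Any DAG.** For each covariate, call its value at the test point $1$ and one other value $0$. Take the chain and the path $\gamma$ of Sec. B.1, both empty if $a=0$. For $z_{0,y}>\dots>z_{2a,y}>0$, define $P_z$ as follows.

- The response ignores its parents, and $P_z(Y=y)$ is proportional to $z_{0,y}$.
- Covariates outside $\gamma$ equal $1$. Vertices of $\gamma$ outside the chain copy their predecessors.
- If $t\ge2$ and the predecessor of $V_t$ is not $1$, then $V_t=0$. Otherwise $V_t=1$ with probability $z_{t,Y}/z_{t-1,Y}$, and $V_t=0$ with the remaining probability.

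This distribution is Markov to $G$, and (1) gives $f_S(x)=F(z)$. Put $\nu_z=(\sum_yz_{0,y})P_z$. The outcome in which $Y=y$ and exactly the first $t$ chain members equal $1$ has $\nu_z$-mass $z_{t,y}-z_{t+1,y}$. No other outcome has positive mass. Thus $\nu_z$ is linear in $z$, and $\nu_z(x,y)=z_{2a,y}>0$. Any $z^*$ in the stated range yields a suitable $P^*$.

**Complete DAGs.** Let $P^*$ be strictly positive, and put $z^*_{t,y}=P^*(Y=y,X_{A_t}=x_{A_t})$. Let $C_{t,y}$ be the event that $Y=y$ and that $t$ is the largest index in $\{0,\dots,2a\}$ with $X_{A_t}=x_{A_t}$. By Lemma A.1(3), the sets $A_t$ increase strictly, so each $C_{t,y}$ has positive probability.

Define $\nu_z$ by rescaling $P^*$ on each $C_{t,y}$ to have mass $z_{t,y}-z_{t+1,y}$. Outside these events, multiply $P^*$ by $\sum_yz_{0,y}/\sum_yz^*_{0,y}$. Then $\nu_z$ is linear in $z$, strictly positive near $z^*$, and equal to $P^*$ at $z^*$. Every distribution is Markov to a complete DAG. Finally, $\nu_z(Y=y,X_{A_t}=x_{A_t})=z_{t,y}$, so Thm. 3.2 gives $f_S(x)=F(z)$. ∎

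### C.3 A Jacobian Lemma

We use the following standard facts about complex analytic sets [14]. An irreducible analytic set $\mathcal W$ has a *normalization* $\phi:\widetilde{\mathcal W}\to\mathcal W$. The map $\phi$ is proper and surjective, has finite fibers, and is injective outside a nowhere dense analytic subset. The singular locus of $\widetilde{\mathcal W}$ has codimension at least two. A meromorphic function on $\widetilde{\mathcal W}$ is holomorphic if it has no pole along any irreducible hypersurface.

For such a hypersurface $D$, we write $\operatorname{ord}_D$ for the order of vanishing at a general point of $D$. For a form of top degree, this means the order of its coefficient in local coordinates.

The next lemma is an analytic form of a classical fact, closely related to the Jacobian theorem of Lipman and Sathaye [15]. We include a proof.

**Lemma C.2.** Let $g=(g_1,\dots,g_r)$ be holomorphic on an open subset of $\mathbb C^r\times\mathbb C^N$, with coordinates $(u,z)$. Let $\mathcal W$ be an irreducible component of $\{g=0\}$ on which $\Delta=\det\partial_ug$ is not identically zero. Put $dz=dz_1\wedge\dots\wedge dz_N$. Then every irreducible hypersurface $D\subset\widetilde{\mathcal W}$ satisfies

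$$\operatorname{ord}_D\Delta\ \ge\ \operatorname{ord}_D dz.$$

*Proof.* By the implicit function theorem, $\mathcal W$ has dimension $N$. Near a general point of $D$, choose coordinates $(\tau,s)\in\mathbb C\times\mathbb C^{N-1}$ with $D=\{\tau=0\}$.

For a set $I$ of $r$ ambient coordinates, let $J_I$ be the minor of $Dg\circ\phi$ on the columns $I$. Let $H_I$ be the minor of $D\phi$ on the rows outside $I$. We have $Dg\cdot D\phi=0$, and the two matrices have generic ranks $r$ and $N$. Complementary minors of a subspace and its annihilator are proportional. Hence

$$J_I=\pm h\,H_I\quad\text{for all }I,$$

with a single meromorphic function $h$. When $I$ consists of the $u$-coordinates, $J_I=\Delta$ and $H_I$ is the coefficient of $dz$. So we must show that $\operatorname{ord}_Dh\ge0$. It is enough to find one $I$ with $H_I\not\equiv0$ and $\operatorname{ord}_DJ_I\ge\operatorname{ord}_DH_I$.

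Since $\phi$ has finite fibers, $\phi|_D$ is an immersion at a general point. We may therefore take $s$ to be $N-1$ of the components of $\phi$. Let $n\ge1$ be the least order in $\tau$ of the differences $\phi_k(\tau,s)-\phi_k(0,s)$, attained at $k=k_0$. This order is finite, again because the fibers are finite. At a general point of $D$, we may multiply $\tau$ by a unit so that

$$\phi_{k_0}(\tau,s)=\phi_{k_0}(0,s)+\tau^n.$$

Let $I$ be the complement of $k_0$ and the $s$-components. Then $H_I=\pm n\tau^{n-1}$. If $n=1$, we are done because $J_I$ is holomorphic.

Suppose $n\ge2$. Let $\zeta$ be a primitive $n$-th root of unity, and put

$$\delta=\phi(\zeta\tau,s)-\phi(\tau,s).$$

The vector $\delta$ is supported on $I$. It is not identically zero, since $\phi$ is generically injective. Its order $n'$ in $\tau$ is at least $n$. Because $g$ vanishes at both $\phi$ and $\phi+\delta$, Taylor's formula gives

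$$(\partial_Ig\circ\phi)\,\delta_I=O(\tau^{2n'}).$$

Multiplying by the adjugate matrix gives $J_I\,\delta_I=O(\tau^{2n'})$. Hence $\operatorname{ord}_DJ_I\ge n'\ge n>\operatorname{ord}_DH_I$. ∎

### C.4 Proof for Prop. C.1: Degree Bound

*Proof.* **Step 1: the complex solution set.** The function $F$ is nonconstant. After moving $z^*$ slightly, and $u^*$ with it, we may assume that $F(z^*)$ is not a label. Choose a polydisc $U\subset\mathbb C^r$ around $u^*$ on which $\psi$ and the coefficients of $g$ are holomorphic, and on which $\psi$ never equals a label.

Near $(u^*,z^*)$, the set $\{g=0\}\subset U\times\mathbb C^N$ is the graph of $u(z)$. Let $\mathcal W$ be the irreducible component that contains this graph. None of $\Delta$, $R$, $dz$ and the coordinates $z_{t,y}$ vanishes identically on $\mathcal W$. By the identity theorem,

$$F(z)=\psi(u)\quad\text{as meromorphic functions on }\mathcal W.\tag{4}$$

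By homogeneity, $g(u^*,\lambda z^*)=0$ for all $\lambda\in\mathbb C$. These points lie in $\mathcal W$ for $\lambda$ near $1$. The set of $\lambda$ for which they lie in $\mathcal W$ is an analytic subset of $\mathbb C$, so

$$(u^*,\lambda z^*)\in\mathcal W\quad\text{for all }\lambda\in\mathbb C.\tag{5}$$

**Step 2: a formula for $dz$.** Differentiating $\sum_y(y-F)w_y=0$ gives

$$\Big(\sum_yw_y\Big)\,dF=\sum_y(y-F)\,w_y\,d\log w_y.$$

For a label $y$, let $\omega_y$ be the wedge product of all the forms $d\log z_{t,y'}$ except $d\log z_{0,y}$. Wedge the last identity with $\omega_y$. On the right, only the term containing $d\log z_{0,y}$ survives, so

$$\Big(\sum_{y'}w_{y'}\Big)\,dF\wedge\omega_y=\pm(y-F)\,w_y\,\frac{dz}{\prod_{t,y'}z_{t,y'}}.$$

Rearranging, we obtain for every label $y$

$$dz=\pm R\cdot\frac{dF}{y-F}\wedge(b_y\,\omega_y),\qquad b_y:=\prod_{t\text{ odd}}z_{t,y}\ \prod_{y'\ne y}\ \prod_{t\text{ even}}z_{t,y'}.\tag{6}$$

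**Step 3: $dz$ vanishes to at least the order of $R$.** Fix an irreducible hypersurface $D\subset\widetilde{\mathcal W}$, with local equation $\tau=0$ at a general point. By (4) and the choice of $U$, the form $dF/(y-F)$ is holomorphic there for every label $y$.

Each $d\log z_{t,y'}$ equals $(\operatorname{ord}_Dz_{t,y'})\,d\tau/\tau$ plus a holomorphic form. Since $d\tau\wedge d\tau=0$, each $\omega_y$ has at most a simple pole along $D$. We choose $y$ according to three cases.

- If no coordinate of $z$ vanishes on $D$, take any $y$. Then $\omega_y$ has no pole.
- If some $z_{t,y'}$ with $t$ odd vanishes on $D$, take $y=y'$. Then $b_y$ vanishes on $D$.
- Otherwise some $z_{t,y'}$ with $t$ even vanishes on $D$. Take any $y\ne y'$, which exists because $L\ge2$. Again $b_y$ vanishes on $D$.

In each case $b_y\omega_y$ has no pole along $D$. By (6), $\operatorname{ord}_Ddz\ge\operatorname{ord}_DR$.

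**Step 4: comparing degrees.** Step 3 and Lemma C.2 give $\operatorname{ord}_D\Delta\ge\operatorname{ord}_DR$ for every $D$. So $\Delta/R$ is holomorphic on $\widetilde{\mathcal W}$.

By (5), the set $\{(u^*,\lambda z^*):|\lambda|\le1\}$ is a compact subset of $\mathcal W$. Its preimage under $\phi$ is compact, so $\Delta/R$ is bounded there. Row $i$ of $\partial_ug$ is homogeneous of degree $m_i$ in $z$. Hence, for $\lambda\ne0$,

$$\frac{\Delta(u^*,\lambda z^*)}{R(\lambda z^*)}=\lambda^{\sum_im_i-(aL+1)}\ \frac{\Delta(u^*,z^*)}{R(z^*)}.$$

The last fraction is finite and nonzero. Boundedness as $\lambda\to0$ forces $\sum_im_i\ge aL+1$. ∎

### C.5 Proof for Cor. 3.6

*Proof.* The gradient of the loss is an estimating system with $r$ equations of order $m$. Thm. 3.5 gives $rm\ge aL+1$.

Conversely, let $L=2$ and $rm\ge2a+1$. Split the ratios of Sec. C.1 into $r$ groups of size at most $m$, allowing empty groups with $\alpha_i=\beta_i=1$. The function

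$$\sum_i\left(\tfrac12\beta_iu_i^2-\alpha_iu_i\right)$$

is the mean of a loss on $m$ observations. Its Hessian is positive definite on $\mathcal P_x$, and its minimizer is $u_i=\alpha_i/\beta_i$. The link of Sec. C.1 then gives $f_S(x)$. ∎
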